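# One-Pass Ticketed Learning–Unlearning Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ticketed model of Ghazi et al. (2023), a learner gives each user a short ticket, which the user returns when asking to be deleted. The tickets may depend on the whole dataset, so the learner may first have to store all the data it hopes to discard. We ask *when* a ticket has to be issued, and answer this for learners that read their data once.

Consider any learning rule that is a function of the set of examples. If every ticket is issued as its example arrives, the optimal central memory is $(e+o(1))\log n$ bits, where $e$ is the *eluder dimension* of the rule. If tickets may be deferred, the optimal memory is the *star number* of the rule, up to logarithmic factors, and one message per user suffices. Both lower bounds allow tickets of unlimited size. For realizability testing, the two parameters are within one of the usual eluder dimension and star number of the class.

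We also show that every class with a space-efficient, permutation-invariant, one-pass empirical risk minimizer can be unlearned space-efficiently with deferred tickets. This includes all mergeable classes. Deferral is necessary: with immediate tickets, products of two thresholds require polynomial memory, even for improper learners.

## 1 Introduction

An exact unlearning scheme receives a dataset and, later, a request to delete part of it. It must return the predictor that it would have learned from the remaining examples. Ghazi et al. (2023) showed that for many concept classes this takes very little central memory, provided that each user keeps a small *ticket* and includes it in a deletion request.

Their model charges for space only after training. A user's ticket can describe examples contributed much later, and it is computed with the complete dataset in hand. A service that collects data continuously is in a different position. It never holds a complete dataset, and a request may come at any moment. Ideally it would hand over the ticket as a receipt when the example is submitted. Failing that, it could contact the user once more at a time of its choosing. This suggests the following question:

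> *How much central memory does unlearning need when tickets are issued while the data is still arriving?*

### 1.1 Our Contributions

In Section 2, we define *one-pass* ticketed learning–unlearning (TiLU) schemes. Their tickets are *immediate* if they are issued on arrival, and *deferred* if the learner may also write to earlier users.

In Section 3, we define an eluder dimension $e$ and a star number $s$ for every *rule*, by which we mean a function of the set of examples. Empirical risk minimization (ERM) with fixed tie-breaking is a rule, and so is realizability testing. We give one scheme for each parameter. Together with the lower bounds of Section 5, they determine the optimal central memory for $n$ examples from a finite set $\mathcal Z$:

$$\text{immediate tickets:}\qquad \log\binom{n+e}{e}\;\le\; C_s(n)\;\le\;\log\binom{n+e}{e}+e\log|\mathcal Z|,$$

$$\text{deferred tickets:}\qquad \min\{n,s\}\;\le\; C_s(n)\;\le\; O\big(s\log n\cdot\log(n|\mathcal Z|)\big).$$

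In the first scheme, a ticket is a copy of the central state. In the second, each user receives at most one message, which holds at most $2s$ examples.

In Section 4, we show that timing separates the running examples of Ghazi et al. Thresholds and parities can be unlearned with immediate tickets. Products of thresholds need deferred tickets, whichever learner is used. Point functions have no space-efficient one-pass scheme at all.

In Section 5, we prove the general lower bounds. The eluder dimension remains an obstacle under randomization and under bounded delay, and the $\log^2 n$ overhead of the one-message scheme is necessary in general. Finally, we convert any permutation-invariant one-pass ERM learner, whose output may depend on multiplicities, into a rule of small star number. For permutation-invariant learners, this characterizes the classes that have space-efficient one-pass TiLU schemes: they are exactly those that can be *learned* space-efficiently in one pass.

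### 1.2 Other Related Work

The closest work is by Cherapanamjeri et al. (2025), who study realizability testing. They prove that schemes without tickets need memory linear in the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022). They also give a ticketed scheme whose space is nearly linear in the star number (Hanneke and Yang, 2015). Each parameter thus bounds a different model, from one side only. We show that the eluder lower bound survives arbitrarily long immediate tickets and is then tight. We also show that the star upper bound can be reached in one pass with one message per user, and is then tight up to logarithmic factors. By comparison, streaming the Merkle-tree construction used in both earlier papers would send each user about $\log n$ messages.

Radić et al. (2026) and Jayraj et al. (2026) prove further lower bounds on the information retained for unlearning. Ullah et al. (2021) study the computational cost of a stream of edits. To our knowledge, the time at which tickets are issued has not been studied.

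Several of our techniques have precedents.

- The state of our immediate scheme generalizes the "most recent basis" used for window queries on matroids and graphs (Bannister et al., 2013; Crouch et al., 2013).
- Our deferred scheme takes the idea of storing one layer of examples in the tickets of the layer above (Ghazi et al., 2023, Section 3.2). It arranges the layers in trees, in the spirit of Bentley and Saxe (1980) and McCreight (1985).
- The immediate lower bound encodes a secret along an eluder sequence, following Cherapanamjeri et al. It decodes the secret as in augmented indexing (Miltersen et al., 1998).
- The conversion of learners into rules uses the diamond argument of Newman (1942). Feldman et al. (2010) have a related conversion of symmetric streaming algorithms into mergeable ones. It applies to total functions, whereas our inputs carry a realizability promise.

## 2 One-Pass Learning–Unlearning Schemes

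Let $\mathcal Z$ be a finite set of examples, and let $\mathcal F$ be a family of *admissible* subsets of $\mathcal Z$ that is closed under taking subsets. A *stream* $S=(z_1,\dots,z_n)$ is admissible if its set of examples $\mathrm{set}(S)$ is. User $i$ contributes $z_i$. We denote concatenation of streams by juxtaposition, and write $B+z$ for $B\cup\{z\}$ and $B-z$ for $B\setminus\{z\}$. Logarithms are in base 2.

For a concept class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ we take $\mathcal Z=\mathcal X\times\{0,1\}$. The *version space* $V(B)$ consists of the hypotheses that are correct on all of $B$, and $B$ is *realizable* if $V(B)\neq\emptyset$.

**Definition 1 (One-Pass TiLU Scheme).** A *one-pass TiLU scheme* has an initial state and two deterministic maps.

- $\mathsf{Step}(q,z)$ returns a new state and a list of messages. Each message goes to the arriving user or to an earlier user, who is named by position. The *ticket* $t_i$ is the list of messages that user $i$ has received. We write $q(S)$ for the state after the stream $S$.
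- $\mathsf{Unlearn}$ takes a state and a multiset of example–ticket pairs, and returns an output.

Let $f(S)=\mathsf{Unlearn}(q(S),\emptyset)$. For every admissible stream $S$ and every set $I$ of its users, we require

$$\mathsf{Unlearn}\big(q(S),\{(z_i,t_i)\}_{i\in I}\big)=f(S\smallsetminus S_I).$$

The scheme is *immediate* if every message goes to the arriving user. Its *memory* $C_s(n)$ is the logarithm of the number of states reached by admissible streams of length at most $n$. Its *ticket size* $C_t(n)$ is the largest bit length of a ticket on such streams.

A scheme *learns* $\mathcal H$ if the admissible sets are the realizable ones and $f(S)\in V(\mathrm{set}(S))$. An *improper* scheme may instead output any function that is correct on $S$. As in Ghazi et al., *space-efficient* means that $C_s$ and $C_t$ are $\mathrm{poly}(\log n,\log|\mathcal Z|,\log|\mathcal H|)$.

**Remark 2.** A one-pass scheme is in particular a TiLU scheme in the original sense, and it likewise serves a single request. It is not told in advance when that request will come. We measure only space, and make no claim about the running time of our general constructions.

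The basic limitation of immediate tickets is that they cannot distinguish different continuations of the same stream.

**Lemma 3.** *Suppose that the streams $pu$ and $pv$ lead an immediate scheme to the same state, and that $puw$ and $pvw$ are admissible. Then $f(p'uw)=f(p'vw)$ for every subsequence $p'$ of $p$.*

**Proof.** The runs on $puw$ and $pvw$ end in the same state and give the same tickets to the users of $p$. Deleting the users of $p$ outside $p'$ therefore presents $\mathsf{Unlearn}$ with the same input in both runs. ∎

## 3 The Eluder Dimension and Star Number of a Rule

A *rule* is any function $A$ on $\mathcal F$. A scheme *implements* $A$ if $f(S)=A(\mathrm{set}(S))$. Both of our parameters count examples that the rule cannot ignore.

**Definition 4 (Eluder Dimension and Star Number).** For $T\subseteq P\in\mathcal F$, let

$$\mathrm{cl}_P(T)=\{z\in P:\ A(B+z)=A(B)\text{ for all }B\supseteq T\text{ with }B\cup P\in\mathcal F\}.$$

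- A sequence $g_1,\dots,g_k$ with $P=\{g_1,\dots,g_k\}\in\mathcal F$ is an *eluder sequence* if $g_\ell\notin\mathrm{cl}_P(\{g_1,\dots,g_{\ell-1}\})$ for every $\ell$. The *eluder dimension* $e(A)$ is the greatest length of such a sequence.
- A set $P\in\mathcal F$ is a *star* if $z\notin\mathrm{cl}_P(P-z)$ for every $z\in P$. The *star number* $s(A)$ is the greatest size of a star.

**Lemma 5.** *Let $T,T'\subseteq P\subseteq D$, where $D\in\mathcal F$.*

*(a) We have $T\subseteq\mathrm{cl}_P(T)\subseteq\mathrm{cl}_D(T)$.*

*(b) If $T'\subseteq\mathrm{cl}_P(T)$, then $A(T\cup T')=A(T)$ and $\mathrm{cl}_P(T')\subseteq\mathrm{cl}_P(T)$.*

**Proof.** In (a), the first inclusion is trivial. The second holds because $B\cup D\in\mathcal F$ implies $B\cup P\in\mathcal F$.

For (b), take $B\supseteq T$ with $B\cup P\in\mathcal F$. Adding the elements of $T'$ one at a time shows that $A(B\cup T')=A(B)$. The case $B=T$ is the first claim. For $z\in\mathrm{cl}_P(T')$, apply this identity to both $B+z$ and $B$ to get

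$$A(B+z)=A((B\cup T')+z)=A(B\cup T')=A(B).\qquad∎$$

It follows that $s(A)\le e(A)$, that subsets of stars are stars, and that prefixes of eluder sequences are eluder sequences.

These definitions extend the usual ones for a class. The eluder dimension $e(\mathcal H)$ is the greatest length of a realizable sequence in which each example is misclassified by some hypothesis that is correct on all *earlier* examples. The star number $s(\mathcal H)$ is defined in the same way, with *other* in place of *earlier*.

**Lemma 6.**

*(a) If a rule $A$ on realizable sets depends on $B$ only through $V(B)$, then $e(A)\le e(\mathcal H)$ and $s(A)\le s(\mathcal H)$. Equality holds for $A=V$.*

*(b) Let $A$ be realizability testing: every set is admissible, and $A(B)$ says whether $V(B)=\emptyset$. Then $e(A)=e(\mathcal H)+1$ and $s(\mathcal H)\le s(A)\le s(\mathcal H)+1$.*

**Proof.** If every hypothesis in $V(T)$ is correct on $z\in P$, then $V(B+z)=V(B)$ for all $B\supseteq T$. Hence $z\in\mathrm{cl}_P(T)$ for all the rules in question. If some $h\in V(T)$ errs on $z$, then $z\notin\mathrm{cl}_P(T)$ for the rule $V$, as $B=T$ shows. This proves (a).

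The latter conclusion also holds for testing, as $B=\{(x,h(x)):x\in\mathcal X\}$ shows. So the parameters of testing differ from those of $\mathcal H$ only in allowing unrealizable sequences and stars. Removing the last term of an eluder sequence, or any element of a star, leaves a realizable one. Conversely, an eluder sequence on which $h$ is correct can be extended by any example on which $h$ errs. ∎

Both of our schemes store *entries*. An entry is an example together with a label that identifies its user. The next lemma says when an entry can safely leave central memory.

**Lemma 7.** *Fix an admissible stream $S$ and let $D=\mathrm{set}(S)$. Suppose that each user $i$ whose entry is absent from the state has a set $W(i)$ of users, called its witnesses, such that:*

1. *$z_i\in\mathrm{cl}_D(\{z_j:j\in W(i)\})$;*
2. *the entry of $i$ appears in the ticket of every $j\in W(i)$;*
3. *the relation "$j\in W(i)$" is acyclic.*

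*Given a request $I$, let $R$ be the set of examples of those surviving users whose entries appear in the state or in a ticket $t_j$ with $j\in I$. Then $A(R)=A(\mathrm{set}(S\smallsetminus S_I))$.*

**Proof.** We show that $z_i\in\mathrm{cl}_D(R)$ for every survivor $i$, by induction along the witness relation. If the entry of $i$ appears in the state or in a presented ticket, then $z_i\in R$. Otherwise $W(i)$ is defined, and by condition 2 all its members survive. Their examples lie in $\mathrm{cl}_D(R)$ by induction. So does $z_i$, by condition 1 and Lemma 5(b). The first claim of Lemma 5(b) now gives the result. ∎

Thus $\mathsf{Unlearn}$ can return $A(R)$, provided that it can recognize the entries of the deleted users.

### 3.1 Immediate Tickets

**Theorem 8.** *Every rule $A$ is implemented by an immediate scheme in which each ticket is a copy of the state just before its user arrived. With $e=e(A)$, the memory satisfies*

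$$C_s(n)\le\log\binom{n+e}{e}+e\log|\mathcal Z|.$$

**Proof.** The state is a list of entries, newest first, and is initially empty. When an example $z$ arrives, its user receives the current list as a ticket. The list is then updated as follows.

1. Let $P$ consist of $z$ and the examples on the list. If $z\in\mathrm{cl}_P(\emptyset)$, *skip* this user: leave the list unchanged and stop.
2. Put $z$ at the head of the list. Its label is one more than that of the previous head, or 1 if the list was empty.
3. While some entry has its example in $\mathrm{cl}_P(T)$, remove one such entry. Here $T$ is the set of examples ahead of that entry, and $P$ is the set of examples currently on the list.

The set $P$ only shrinks during step 3. By step 1 and Lemma 5(a), the new head is therefore never removed in this step, so labels are never reused.

When step 3 ends, the list is an eluder sequence. It has at most $e$ entries, with decreasing labels in $[n]$. The number of states is thus at most

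$$\sum_{k\le e}\binom nk|\mathcal Z|^k\le\binom{n+e}{e}|\mathcal Z|^e.$$

We now apply Lemma 7. A skipped user has no witnesses. The witnesses of a removed user $i$ are the users ahead of $i$ at the moment of removal. Condition 1 follows from Lemma 5(a). Each witness arrived while $i$ was on the list, so its ticket contains the entry of $i$. Each witness also arrived after $i$, so the relation is acyclic.

Finally, from $(z_i,t_i)$, $\mathsf{Unlearn}$ can replay steps 1 and 2 to find the label of a deleted user, if that user has one. It can therefore compute $R$. ∎

### 3.2 Deferred Tickets

If tickets can wait, an old example can serve as a witness for a new one. We use this freedom to pass the examples down a tree of small buffers.

**Theorem 9.** *Every rule $A$ with $s=s(A)\ge1$ is implemented by a one-pass scheme that sends each user at most one message. For $n\geq 2$, it has*

$$C_s(n)=O\big(s\log n\cdot\log(n|\mathcal Z|)\big),\qquad C_t(n)=O\big(s\log(n|\mathcal Z|)\big).$$

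(A rule with $s=0$ is constant.)

**Proof.** The scheme counts arrivals, and the entry of user $i$ is $(i,z_i)$. A *node* has a level $j\ge0$, a counter, a buffer of entries, and possibly some children of level $j-1$. It is *open* from its creation until it is closed.

To *feed* an entry to an open node $v$ of level $j$, do the following.

1. Add the entry to the buffer of $v$ and increment the counter.
2. If $j\ge1$, repeat the following for as long as possible. Find an entry of the buffer whose example lies in $\mathrm{cl}_P(T)$, where $P$ is the set of examples in the buffer and $T$ is the set of examples in its other entries. Remove this entry and feed it to the open child of $v$, first creating a new child if none is open.
3. If the counter equals $2^j$, close $v$.

To *close* $v$, first close its open child, if it has one. Next, send each user in the buffer of $v$ a message containing that user's position and the buffers of all children of $v$. Then erase those children from memory. The buffer of $v$ never changes again.

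Each arriving entry is fed to the open root. When there is none, a new root is created, and successive roots have levels $0,1,2,\dots$. Closed roots stay in memory.

*Space.* After step 2, the examples in a buffer are distinct and form a star. A node of level 0 receives only one entry. Hence, between arrivals, every buffer has at most $s$ entries.

A node of level $j$ passes down at most $2^j$ entries, and it creates another child only after the previous one has received $2^{j-1}$. It therefore has at most two children, and a message holds at most $2s$ entries. A user receives a message only when the node holding its entry closes, which happens at most once.

After $n$ arrivals, all levels are at most $\log n$ and the open nodes form a single path. Memory holds only the roots, the open nodes and their children. These are $O(\log n)$ nodes, each taking $O(s\log(n|\mathcal Z|))$ bits.

*Correctness.* Let $D=\mathrm{set}(S)$. By Lemma 5 and induction on the removals, every example ever fed to a node lies in $\mathrm{cl}_D$ of the examples in that node's current buffer.

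An entry that is absent from memory lies in the buffer of an erased child of some closed node $v$. Take the users in the buffer of $v$ as its witnesses. The entry was once fed to $v$, which gives condition 1 of Lemma 7. Condition 2 was ensured when $v$ closed. Condition 3 holds because witnesses lie at a higher level.

It remains to recognize the deleted users. A nonempty ticket states its user's position. The users with empty tickets are exactly those in open buffers, so $\mathsf{Unlearn}$ matches the deleted ones to distinct entries of open buffers with the same examples. Every such matching describes a request with the same tickets and the same surviving examples. Lemma 7 therefore gives the correct output. ∎

## 4 Bounds for Specific Classes

To learn a class, we are free to choose the rule, or to use a learner that is not a rule at all. The lower bounds in this section cover all such choices. They allow unbounded tickets, and predictors that depend on the order and multiplicities of the examples.

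**Theorem 10.** *Let $m\geq 2$.*

*(a) Thresholds on $[m]$ have an immediate scheme with memory and ticket size $O(\log m\cdot\log(nm))$.*

*(b) Parities on $\mathbb F_2^d$ have an immediate scheme with memory and ticket size $O(d\log n+d^2)$.*

*(c) Products of two thresholds on $[m]^2$ have a one-message scheme with memory $O(\log n\cdot\log(nm))$. Every immediate scheme for them, even an improper one, has $C_s(m^2)\ge m/2$.*

*(d) Every one-pass scheme that learns point functions on $[m]$ has $C_s(m)\ge\log\binom{m}{\lfloor m/2\rfloor}$.*

| Task | Tickets issued at the end | One deferred message | Immediate tickets |
|---|---|---|---|
| Thresholds | $O(\log m)$ | $O(\log m\log(nm))$ | $O(\log m\log(nm))$ |
| Parities | $O(d)$ | $O(d\log n+d^2)$ | $O(d\log n+d^2)$ |
| Product of two thresholds, $n\ge m^2$ | $O(\log m)$ | $O(\log n\log(nm))$ | $\Omega(m)$ |
| Point functions, $n\ge m$ | $O(\log m)$ | $\Omega(m)$ | $\Omega(m)$ |
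| Realizability testing of thresholds, $m=n^2$ | $O(\log n)$ | $\Theta(\log^2n)$ | $\Theta(n\log n)$ |

*Table 1: Central memory. The first column of bounds is due to Ghazi et al. (2023). The rest of the last row is derived in Section 5.2.*

### 4.1 Thresholds and Parities

**Proof of Theorem 10(a, b).** We use the binary-search rule of Ghazi et al. Arrange the thresholds $0,\dots,m$ in a balanced search tree, and let $A(B)$ be the node of the interval $V(B)$ that is nearest to the root. This node is an ancestor of every node in $V(B)$, where a node counts as its own ancestor.

Let $g_1,\dots,g_k$ be an eluder sequence for $A$, with set of terms $P$ and $V(P)=[a,b]$. For each $\ell$, there is a set $B_\ell\supseteq\{g_1,\dots,g_{\ell-1}\}$ such that $B_\ell\cup P$ is realizable and $A(B_\ell+g_\ell)\ne A(B_\ell)$. So $h_\ell=A(B_\ell)$ errs on $g_\ell$ and on no earlier term. The $h_\ell$ are therefore distinct and lie outside $[a,b]$.

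Since $V(B_\ell)$ meets $[a,b]$, the node $h_\ell$ is an ancestor of a node in $[a,b]$. Subtrees are intervals, so $h_\ell$ is an ancestor of $a$ or of $b$. Thus $e(A)=O(\log m)$, although the class itself has eluder dimension $m$. Now apply Theorem 8.

For parities, let $A$ return the lexicographically first consistent hypothesis. The points of an eluder sequence for the class are linearly independent. Hence $e(A)\le d$ by Lemma 6(a), and Theorem 8 applies again. ∎

### 4.2 Product of Two Thresholds

**Proof of Theorem 10(c).** The hypotheses are $\mathbb 1\{x>a,\ y>b\}$ for $a,b\in\{0,\dots,m\}$. Consider the rule that returns the smallest such quadrant containing the positive examples. It depends only on their least $x$-coordinate and least $y$-coordinate, so its star number is at most 2. Theorem 9 gives the upper bound.

For the lower bound, fix an immediate scheme. For each $T\subseteq[m]$ we define two kinds of streams, both of length at most $m^2$.

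- The *row stream* $\mathrm{Row}_j(T)$ first lists all points $(x,y)$ with $y>j$, labeled 1, in lexicographic order. It then lists the points $(x,j)$ with $x\in T$, labeled 0, in decreasing order of $x$. It is realized by $\mathbb 1\{y>j\}$.
- The *column stream* $\mathrm{Col}_i(T)$ lists the points $(i,y)$ with $y\in T$, labeled 1, in increasing order of $y$. It is realized by $\mathbb 1\{x>i-1\}$.

Call $(i,j)$ *row-hidden* if $\mathrm{Row}_j(T)$ and $\mathrm{Row}_j(T')$ reach the same state for some $T,T'$ with $\max(T\triangle T')=i$. Call it *column-hidden* if $\mathrm{Col}_i(T)$ and $\mathrm{Col}_i(T')$ reach the same state for some $T,T'$ with $\min(T\triangle T')=j$.

We claim that no point is both. Suppose that $(i,j)$ is, and split each of the two colliding pairs after its longest common prefix.

- The row streams leave remainders $u$ and $v$. Here $u$ begins with $((i,j),0)$, and $v$ consists of negative examples $(x,j)$ with $x<i$.
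- The column streams leave remainders $u'$ and $v'$. Here $u'$ begins with $((i,j),1)$, and $v'$ consists of positive examples $(i,y)$ with $y>j$.

The stream $v'$ is a subsequence of the common prefix of the row streams. Lemma 3 therefore gives $f(v'u)=f(v'v)$. The column streams are still realized by $\mathbb 1\{x>i-1\}$ after $v$ is appended, so Lemma 3 also gives $f(u'v)=f(v'v)$. The predictor $f(v'v)$ must then label $(i,j)$ both 0 and 1, which proves the claim.

Consequently, at least half of the points are not row-hidden, or at least half are not column-hidden. In the first case, there are a row $j$ and a set $F\subseteq[m]$ with $|F|\ge m/2$ such that no $(i,j)$ with $i\in F$ is row-hidden. The streams $\mathrm{Row}_j(T)$ with $T\subseteq F$ then reach $2^{|F|}$ different states. The second case is the same, with column streams. ∎

This proof uses only hypotheses that depend on a single coordinate. So a union of two classes can be hard for immediate tickets even though each class is easy.

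### 4.3 Point Functions

**Proof of Theorem 10(d).** The argument is a variant of the proof by Ghazi et al. that this class is not efficiently mergeable. Take distinct $T,T'\subseteq[m]$ of size $\lfloor m/2\rfloor$, each presented as a stream of negative examples. Choose $x\in T\setminus T'$ and $x'\in T'\setminus T$. Append to both streams negative examples at every point except $x$ and $x'$. The only consistent point function is then at $x'$ for the first stream and at $x$ for the second. So $T$ and $T'$ lead to different states. ∎

## 5 Lower Bounds

None of the bounds in this section restricts the ticket size. In Sections 5.1 and 5.2, we fix a rule $A$ and an eluder sequence $g_1,\dots,g_e$ with $e=e(A)$ and set of terms $P$. We also fix sets $B_\ell\supseteq\{g_1,\dots,g_{\ell-1}\}$ satisfying

$$B_\ell\cup P\in\mathcal F\qquad\text{and}\qquad A(B_\ell+g_\ell)\ne A(B_\ell).\tag{1}$$

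A user holding $g_\ell$ has *rank* $\ell$. Given a stream over $P$, *test $\ell$* appends $B_\ell$ in a fixed order and then deletes all original users of rank above $\ell$. The extended stream is admissible. The surviving set is $B_\ell+g_\ell$ if the original stream contained $g_\ell$, and is $B_\ell$ otherwise. By (1), the output reveals which case occurred.

### 5.1 Lower Bounds for Immediate Tickets

**Theorem 11.** *Consider a scheme that implements $A$.*

*(a) If it is immediate, then $C_s(n)\ge\log\binom{n+e}{e}$.*

*(b) If every user receives all of its messages within $\Delta$ further arrivals, then $C_s(n)\ge\min\{e-1,\lfloor n/(\Delta+1)\rfloor\}$.*

*(c) Suppose that it is immediate, but may use private and shared randomness and may err with probability $\delta<1/2$ on each fixed stream and request. If its state takes at most $2^C$ values on streams of length at most $n$, then $C\ge(1-H_2(\delta))\min\{n,e\}$, where $H_2$ is the binary entropy.*

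**Proof.** (a) For nonnegative integers $c_1,\dots,c_e$ with sum at most $n$, consider the stream $g_e^{c_e}\cdots g_1^{c_1}$. There are $\binom{n+e}{e}$ such streams, and we show that they reach different states.

Suppose that $c\ne c'$ give the same state. Let $\ell$ be the largest index at which they differ, say with $c_\ell>c'_\ell$. Write the two streams as $pu$ and $pv$, where

$$p=g_e^{c_e}\cdots g_{\ell+1}^{c_{\ell+1}}\,g_\ell^{c'_\ell}.$$

The largest rank in $u$ is $\ell$, and all ranks in $v$ are smaller. Lemma 3, with $p'$ empty and $w=B_\ell$, gives $A(B_\ell+g_\ell)=A(B_\ell)$. This contradicts (1).

(b) Let $k$ be the stated minimum. For $T\subseteq\{2,\dots,k+1\}$, concatenate the blocks $g_\ell\,g_1^{\Delta}$ for $\ell\in T$, in decreasing order of $\ell$. Given two such sets, let $\ell$ be the largest element of their symmetric difference. All users of rank above $\ell$ receive their final tickets during the common prefix of the two streams. If the streams reached the same state, test $\ell$ would give the same output on both, which is impossible. So there are at least $2^k$ states.

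(c) Let $k=\min\{n,e\}$ and draw $b\in\{0,1\}^k$ uniformly. Present the examples $g_\ell$ with $b_\ell=1$, in decreasing order of $\ell$. Let $Q$ be the resulting state and $\rho$ the shared randomness. Let $Y_\ell$ consist of $b_\ell$ and, if $b_\ell=1$, the ticket of the user of rank $\ell$.

Since tickets are immediate, $b_\ell$ is independent of $(Y_{>\ell},\rho)$. From $(Q,Y_{>\ell},\rho)$, one can run test $\ell$ with fresh private coins and recover $b_\ell$ with probability at least $1-\delta$. The chain rule and Fano's inequality give

$$C\ \ge\ I(Q;Y_1,\dots,Y_k\mid\rho)\ \ge\ \sum_{\ell=1}^k I(Q;b_\ell\mid Y_{>\ell},\rho)\ \ge\ k\,(1-H_2(\delta)).\qquad∎$$

By Theorems 8 and 11(a), the optimal immediate memory for a fixed rule is $e(A)\log n+O(1)$. For example, the count-to-zero problem of Ghazi et al., which asks whether any user survives, has $|\mathcal Z|=e=1$. Its immediate memory is exactly $\log(n+1)$. Their one-bit central state is therefore out of reach, however long the immediate tickets are.

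**Remark 12.** Suppose that every set is admissible, as in realizability testing. Then (a) and (c) do not need the one-pass restriction. It suffices that $t_i$ depend only on $z_1,\dots,z_i$ and the coins, and the final state may be computed from the entire dataset.

To see this, place one copy of $\mathcal Z$ in front of each stream. In test $\ell$, delete the part of that copy outside $B_\ell$ instead of appending $B_\ell$. The tickets of the copy do not depend on $c$ or $b$. Both proofs then go through for datasets of size at most $n+|\mathcal Z|$, where in (c) we also condition on these tickets. The special case of empty tickets is the central model treated by Cherapanamjeri et al.

### 5.2 Lower Bounds for Deferred Tickets

**Theorem 13.** *Consider a one-pass scheme that implements $A$.*

*(a) It has $C_s(n)\ge\min\{n,s(A)\}$.*

*(b) Suppose that it sends each user at most $r\ge1$ messages after the step in which that user arrives. If $e\ge n$, then*

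$$C_s(n)\ge\lfloor\log_{r+1}n\rfloor\cdot\log\lfloor e/n\rfloor.$$

**Proof.** (a) Take a star $K$ of size $\min\{n,s(A)\}$ and two distinct subsets $T,T'\subseteq K$, say with $z\in T\setminus T'$. There is a set $B\supseteq K-z$ such that $B+z$ is admissible and $A(B+z)\ne A(B)$. Appending $B$ to $T$ and to $T'$ gives different outputs. So all subsets of $K$ reach different states.

(b) The idea is to use up the messages of a high-ranked user, which forces the scheme to remember the users below it.

Let $M=\lfloor e/n\rfloor$, $\tau_0=0$ and $\tau_k=1+(r+1)\tau_{k-1}$. A *$k$-position* is a pair $(p,J)$, where $p$ is a stream over $P$ and $J$ is an interval of $M\tau_k$ ranks, none of which occurs in $p$. Its *seniors* are the users of $p$ ranked above $J$. Its *continuations* are the streams of length at most $\tau_k$ with all ranks in $J$. The position is *quiet* if no continuation, when read after $p$, causes a message to a senior.

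*Claim. The continuations of a quiet $k$-position reach at least $M^k$ states.*

The claim is trivial for $k=0$, where the only continuation is empty and every position is quiet. For $k\ge1$, split $J$ into consecutive intervals $J_1<\dots<J_{r+1}<J_0$, with $|J_0|=M$ and $|J_a|=M\tau_{k-1}$ for $a\ge1$.

Fix $\ell\in J_0$, let $p_1=p\,g_\ell$, and call its last user the *leader*. We examine $(p_a,J_a)$ for $a=1,\dots,r+1$ in turn, stopping if it is quiet. If it is not quiet, we obtain $p_{a+1}$ by appending one of its continuations that causes a message to one of its seniors.

Each $(p_a,J_a)$ is a $(k-1)$-position, because earlier rounds used only ranks below $J_a$. Its seniors are the leader and the seniors of $(p,J)$. Everything appended to $p$ so far is a continuation of the quiet position $(p,J)$, so the message in question goes to the leader. This can happen at most $r$ times, and hence some $(p_a,J_a)$ is quiet. By induction we obtain $M^{k-1}$ states, each reached by a continuation of $(p,J)$ whose largest rank is $\ell$.

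It remains to show that different values of $\ell$ give different states. Suppose that two continuations with largest ranks $\ell>\ell'$ reach the same state. Neither causes a message to a senior of $(p,J)$. Appending $B_\ell$ then causes the same messages to these seniors in both runs, so they end with the same tickets. They are exactly the users deleted by test $\ell$. The test thus gives the same output in both runs, although only one of the two streams contains $g_\ell$. This contradiction proves the claim.

Finally, take $k=\lfloor\log_{r+1}n\rfloor$. Then $\tau_k\le n$ and $M\tau_k\le e$. With $p$ empty there are no seniors, so the position is quiet and the claim applies. ∎

For realizability testing of thresholds on $[n^2]$, Lemma 6 gives $e=n^2+1$ and $s\le3$. By Theorems 9 and 13(b), the optimal memory with any constant number of messages per user is $\Theta(\log^2n)$. With immediate tickets it is $\Theta(n\log n)$: the lower bound is Theorem 11(a), and storing the stream matches it.

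### 5.3 From One-Pass Learners to Rules

We finish by showing that, for deferred tickets, rules are as good as arbitrary permutation-invariant learners. Define

$$s^*(\mathcal H)=\min\{s(A):\ A\text{ is a rule on realizable sets with }A(B)\in V(B)\text{ for all }B\}.$$

A *one-pass learner* for $\mathcal H$ is a deterministic streaming algorithm whose state determines a hypothesis $f(S)\in V(\mathrm{set}(S))$ for each realizable stream $S$. It need not support deletion. It is *permutation-invariant* if $f(S)$ depends only on the multiset of examples. Its memory is defined as in Definition 1.

**Theorem 14.** *Every permutation-invariant one-pass learner for $\mathcal H$ has $C_s(n)\ge\min\{n,s^*(\mathcal H)\}$.*

**Proof.** Suppose that the learner reaches fewer than $2^k$ states on realizable streams of length at most $k$. We construct a rule $A$ with $A(B)\in V(B)$ and $s(A)<k$. This is impossible for $k=\min\{n,s^*(\mathcal H)\}$, so the theorem follows.

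Write $\uplus$ for the sum of multisets. Call a pair of sets $(U,U')$ an *exchange* if $f(U\uplus W)=f(U'\uplus W)$ for every multiset $W$ such that $U\uplus U'\uplus W$ is realizable. For $z\notin B$, write $B\to z$ if $B+z$ is realizable and some exchange satisfies

$$U\subseteq B\qquad\text{and}\qquad z\in U'\subseteq B+z.$$

Our rule will add such examples until none is left. We first show that the order of the additions does not matter.

Let $B\to z_1$ and $B\to z_2$ with $z_1\ne z_2$, by way of exchanges $(U_1,U_1')$ and $(U_2,U_2')$. Consider

$$h=f(B\uplus U_1\uplus U_2).$$

Since $B+z_1$ is realizable, the first exchange gives $h=f(B\uplus U_1'\uplus U_2)$. So $h$ is correct on $z_1$. In the same way, $h$ is correct on $z_2$. Because $h\in\mathcal H$, the set $B+z_1+z_2$ is realizable. The same two exchanges now show that $B+z_1\to z_2$ and $B+z_2\to z_1$.

It follows by downward induction on $|B|$ that all maximal sequences of additions from $B$ end in the same set $B^*$. Indeed, any two different first steps satisfy

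$$(B+z_1)^*=(B+z_1+z_2)^*=(B+z_2)^*.$$

Define $A(B)=f(B^*)$. The set $B^*$ is realizable and contains $B$, so $A(B)\in V(B)$. Moreover, $B\to z$ implies $A(B+z)=A(B)$.

Now let $K$ be any realizable set of size $k$, and list each of its $2^k$ subsets in a fixed order. Two distinct subsets $U,U'$ reach the same state, so they form an exchange. After swapping them if necessary, choose $z\in U'\setminus U$. Take any $B\supseteq K-z$ with $B\cup K$ realizable. Then either $z\in B$ or $B\to z$, and in both cases $A(B+z)=A(B)$. Hence $z\in\mathrm{cl}_K(K-z)$, and $K$ is not a star. Since subsets of stars are stars, $s(A)<k$. ∎

**Corollary 15.** *For a family of concept classes, the following are equivalent.*

1. *There is a space-efficient permutation-invariant one-pass learner.*
2. *$s^*(\mathcal H)\le\mathrm{poly}(\log|\mathcal Z|,\log|\mathcal H|)$.*
3. *There is a space-efficient permutation-invariant one-pass TiLU scheme that learns $\mathcal H$ and sends each user at most one message.*

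*Moreover, every $C$-bit mergeable class has $s^*(\mathcal H)\le C$.*

**Proof.** Since $s^*(\mathcal H)\le|\mathcal Z|$, Theorem 14 with $n=|\mathcal Z|$ shows that 1 implies 2. Theorem 9 shows that 2 implies 3. Ignoring the tickets shows that 3 implies 1.

A $C$-bit mergeable class, in the sense of Ghazi et al., has a permutation-invariant $C$-bit encoding of realizable datasets. The encoding determines a consistent hypothesis, and the encoding of a realizable union is determined by those of its two parts. Maintaining it along the stream gives a one-pass learner with at most $2^C$ states, so Theorem 14 applies. ∎

## 6 Future Directions

For immediate tickets, we determined the memory needed for each rule, and we allowed arbitrary learners only for the classes in Section 4. We do not know the analogue of Theorem 14. Does every class with a space-efficient immediate scheme have an ERM rule of small eluder dimension? We also do not know whether permutation invariance can be dropped from Corollary 15.

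Our lower bounds concern central memory alone. It would be interesting to know how short immediate tickets can be when that memory is polynomial in the eluder dimension. The extreme case of empty tickets is a question of Cherapanamjeri et al., which we have not addressed.
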